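# A Ceiling on Self-Sharpening: How Spectral Bias Forces Collapse in a Kernel Model of Unsupervised RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

A model rewarded for agreeing with its own majority vote can end up giving one answer to every problem. Ding (2026) traced this to an unstable shared direction. That theory predicts safety for some models that collapse, and its remedy does not preserve accuracy. We analyze all collective modes at once in a kernel model. Problem features are Gaussian. The kernel is a fixed Hermite kernel of any finite degree, with eigenvalue ratio at most $\rho<1$ from one degree to the next. An arbitrarily weak quadratic anchor ties the policy to a base model in the kernel's function space. The reward is self-reinforcing and its expected update is a gradient, as holds for three-sample majority voting with any number of answers.

We prove that no stable policy of the population objective exceeds the base model's sensitivity to the problem by more than the sharp factor $1/(1-\rho)$. Consequently, as the anchor weakens, every stable policy collapses to one answer, however confident the base model. With high probability, gradient flow on sufficiently many problems collapses, while a confident model trained on few problems keeps its answers on them. We also prove a limit on remedies. If the top $r+1$ feature variances are distinct, a smooth bonus built from $r$ pooled output statistics lifts the ceiling only on the top $r$ principal components, whatever the task. For two answers, approximate collapse persists for nearly Gaussian data and for polynomial dot-product kernels in high dimension.

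## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a reasoning model by comparing sampled answers with an answer key (Shao et al., 2024). Label-free RLVR replaces the key with the model's own majority vote (Zuo et al., 2025). Under long training the model can become perfectly self-consistent by ignoring the problem (Shafayat et al., 2025). This failure is seen on large training sets and not on small ones (He et al., 2026).

Ding (2026) explained the size dependence as a race between the sharpening of individual problems and the growth of a shared bias. For networks, that work projects the kernel onto two collective modes: a uniform mode, which drives collapse, and a mode aligned with the current answers, which protects against it. Its Transformer experiments leave two questions open. First, confident networks collapse where the projection predicts safety, even when the kernel changes little. Is any base model protected once the discarded modes are restored? Second, a marginal-entropy bonus keeps the answers balanced, yet accuracy falls to chance. What does the policy converge to, and could a better bonus save it?

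**This paper.** We answer both questions for Hermite kernels on Gaussian features, with training anchored to the base model by an arbitrarily weak quadratic penalty. The decisive modes are the derivatives of the logits with respect to the problem features. We call them *sliding modes*, because they translate all decision boundaries together. The force that steepens a boundary also pushes it sideways, and a kernel that favors low degrees responds more strongly to the second effect. For such kernels, and for the gradient-type rewards of Section 3, our contributions are:

- **A ceiling on sharpening.** A stable policy is at most $1/(1-\rho)$ times as sensitive to each feature as the base model. The factor is sharp and does not depend on the reward, the anchor strength or the number of answers (Theorem 1).
- **No protected base model.** As the anchor weakens, all stable policies collapse, for every base model in the kernel's function space (Theorem 2).
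- **Dependence on dataset size.** With anchor strength $\kappa$, order $\kappa^{-2}\ln(1/\kappa)$ problems suffice for gradient flow to obey the same collapse bound. A confident model trained on few problems changes none of their answers (Theorem 3).
- **Collapse without a fixed anchor.** The unregularized population dynamics also collapse when integrated by stable implicit steps that grow geometrically with ratio above $(1-\rho)^{-3}$ (Theorem 4).
- **A limit on pooled remedies.** Under a spectral-gap condition, $r$ pooled statistics protect at most the top $r$ principal components. With two answers and three samples, the marginal-entropy bonus leaves a policy that reads only the first component (Theorem 5 and Corollary 1).
- **Robustness.** For two answers, small changes to the data or kernel leave only a small minority answer, however weak the anchor becomes (Theorem 6).

Section 3 describes the rewards and Section 4 develops the collective theory. Sections 5 and 6 treat remedies and robustness, and Section 7 gives implications and limitations. Proofs not given in the text are in Appendix A.

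## 2 Related Work

**Theory of label-free RL.** Huang et al. (2025) and He et al. (2026) describe self-improvement as sharpening toward the initial preference. Hwang et al. (2026) compute which answer a question locks into under a frozen kernel. Ye et al. (2026) attribute input-independent collapse to answer-level feedback through shared parameters. Our starting point is Ding (2026), from whom we take the kernel dynamics, the marginal-entropy bonus and the observation that another mode takes over when the uniform one is damped.

**Self-training.** Chen et al. (2020) prove that self-training a linear classifier removes Gaussian spurious features. In our setting the features that are lost can be the ones that determine the correct answer. Quadratic anchors to the initial weights are a standard defense against forgetting in test-time adaptation (Niu et al., 2022).

**Kernels on Gaussian data.** Our kernels are finite-degree versions of the Hermite eigensystem of Karkada et al. (2026). They prove that it describes rotation-invariant kernels on Gaussian data in two limits, and find it accurate on image data.

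**Instability of patterns.** Testing stability with the derivative of a solution goes back to Casten and Holland (1978) and Matano (1979). For scalar semilinear Ornstein–Uhlenbeck equations, Farina et al. (2013) show that bounded stable solutions are constant and that the Morse index bounds the number of variables. Building on Mousavi-Hosseini et al. (2023), Tsikouras et al. (2026) show that second-order stationary points of $\mathbb E\,g_\theta(Wx+b)+\lambda\|W\|_F^2$ have $W=0$ for Gaussian $x$.

Our Lemma 2 is a kernel version of the identity behind these results. Their penalties favor constant functions, whereas ours favors an informative, nonlinear base model. The ceiling, the collapse against that anchor and the identification of the coordinates a bonus can protect are our additions. The rotation step in Theorem 5 is in the spirit of Brockett (1991).

## 3 Self-Reinforcing Rewards

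We first isolate what the collective theory needs from a single problem.

**Policy and potential.** A problem has $M\ge2$ answers, logits $z\in V=\{z\in\mathbb R^M:\sum_az_a=0\}$ and policy $p=\mathrm{softmax}(z)$. Let $g(z)$ be the expected policy-gradient update from a group of $K$ samples. We call the reward *self-reinforcing* if $g=\nabla\Psi$, where $\Psi(z)=\psi(p)$ for a symmetric polynomial $\psi$ satisfying, on the simplex,

$$\frac{\partial\psi}{\partial p_a}-\frac{\partial\psi}{\partial p_b}=(p_a-p_b)\,s_{ab}(p),\qquad s_{ab}(p)>0\ \text{ whenever }p_a+p_b>0. \tag{1}$$

By symmetry $s_{ab}$ is a polynomial. Condition (1) says that the likelier answer has the larger advantage. The class includes (Appendix A.1):

- majority voting with $K=3$ and any $M$, under REINFORCE, the group-mean baseline or GRPO;
- majority voting with $M=2$ and any $K\ge3$, under the same three estimators;
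- for any $M$ and $K\ge2$, REINFORCE with a reward for matching a most frequent answer of the *other* $K-1$ samples.

For $M=2$ we identify $z$ with the scalar logit difference, which only rescales the anchor strength below, and write $F=\Psi'$.

**Uncertainty cannot stay at rest.** Let $u=1-|p|^2$ be the probability that two samples disagree. An uncertain problem is either still being sharpened or close to an unstable tie.

**Lemma 1.** *For a self-reinforcing reward there are $C_1,C_2,C_3>0$ such that, for all $z$,*

$$u\le C_1\,z\cdot g(z)+C_2\operatorname{tr}\nabla^2\Psi(z),\qquad \psi_{\max}-\psi(p)\le C_3\,u .$$

*The maximum $\psi_{\max}$ over the simplex is attained exactly at the vertices.*

## 4 Collective Theory with the Full Kernel

We now couple the problems, identify the sliding modes, and derive the ceiling and its consequences.

### 4.1 A many-problem model with all collective modes

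A problem is a feature vector $x\sim\mathcal N(0,I_d)$ in whitened principal coordinates. Let $H_\alpha$ be the orthonormal Hermite polynomials. The kernel acts identically on each answer and equals

$$\mathbf K(x,x')=\sum_{|\alpha|\le D}k_\alpha H_\alpha(x)H_\alpha(x'),\qquad k_\alpha=c_{|\alpha|}\,\gamma^\alpha,\quad \gamma^\alpha=\prod_j\gamma_j^{\alpha_j}.$$

Here $D\ge1$, all $c_n>0$, and $\gamma_1\ge\dots\ge\gamma_d>0$ are the feature variances, in units where $c_1=1$. The shared coupling $k_u$ of Ding (2026) is $\mathbb E\,\mathbf K(x,x')=c_0$. Except when discussing sharpness, we assume *spectral bias*:

$$\rho:=\gamma_1\max_{0\le n<D}\frac{c_{n+1}}{c_n}<1.$$

For fixed $c_n$ and $\gamma_j=O(1/d)$ we have $\rho=O(1/d)$.

The logits $z(x)=\sum_\alpha z_\alpha H_\alpha(x)$ range over the space $\mathcal H$ of $V$-valued polynomials of degree at most $D$. The parameter norm is $\|z\|^2=\sum_\alpha|z_\alpha|^2/k_\alpha$, with inner product $\langle\cdot,\cdot\rangle$. Fix a self-reinforcing reward, a base model $z_0\in\mathcal H$ and an anchor strength $\kappa>0$. Training on independent problems $x_1,\dots,x_N$ follows

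$$\dot z=\frac1N\sum_{i=1}^N\mathbf K(\cdot,x_i)\,g(z(x_i))-\kappa(z-z_0). \tag{2}$$

At $\kappa=0$ this is the kernel equation of Ding (2026), with no projection. It is the gradient flow of the empirical version of

$$\mathcal L(z)=\mathbb E\,\Psi(z(x))-\tfrac\kappa2\|z-z_0\|^2 .$$

We call $z$ **stable** if $\mathcal L$ has zero gradient and negative semidefinite Hessian at $z$. That is, for all $h\in\mathcal H$,

$$\mathbb E[h\cdot g(z)]=\kappa\langle h,z-z_0\rangle, \tag{3}$$

$$\mathbb E[h\cdot\nabla^2\Psi(z)\,h]\le\kappa\|h\|^2 . \tag{4}$$

Every local maximum is stable, so stable policies exist.

We track three quantities on fresh problems:

- the *self-disagreement* $U(z)=\mathbb E\,u$, which tends to zero as the vote becomes unanimous;
- the share $\Phi(z)=\max_a\mathbb E\,p_a$ of the most common answer, which tends to one under collapse;
- the accuracy $\mathrm{Acc}(z)=\mathbb E\,p_{y^*(x)}(x)$ against an arbitrary hidden answer key $y^*$.

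Let $\mathrm{Acc}_r=\mathbb E\max_a\Pr[y^*=a\mid x_1,\dots,x_r]$ be the best accuracy available from the top $r$ coordinates of $x$. In particular, $\mathrm{Acc}_0$ is the accuracy of the best constant guess.

Unless stated otherwise, $C$ depends only on the kernel, the reward and an exponent $\eta\in(0,1)$ where one appears. It does not depend on $z_0$, $\kappa$ or $N$.

### 4.2 Sliding modes put a ceiling on sharpening

The sliding mode $\partial_jz$ lies in the space $\mathcal H_+$ of $V$-valued polynomials of degree at most $D-1$. On this space define

$$\|h\|_+^2=\sum_\beta\frac{|h_\beta|^2}{c_{|\beta|+1}\gamma^\beta}.$$

The definition of $\rho$ gives

$$\mathbb E|h|^2\le\|h\|_+^2,\qquad \|h\|^2\le\frac{\rho}{\gamma_1}\|h\|_+^2 . \tag{5}$$

The *sensitivity* of $z$ to feature $j$ is $S_j(z)=\|\partial_jz\|_+$, and we set $S^2=\sum_jS_j^2$. For affine logits, $S_j$ is the size of the weight on feature $j$.

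Let $\partial_j^*=x_j-\partial_j$. We have $\partial_j^*H_\beta=\sqrt{\beta_j+1}\,H_{\beta+e_j}$ and $\partial_jH_{\beta+e_j}=\sqrt{\beta_j+1}\,H_\beta$, so

$$\langle\partial_j^*h,y\rangle=\gamma_j^{-1}\langle h,\partial_jy\rangle_+\qquad(h\in\mathcal H_+,\ y\in\mathcal H). \tag{6}$$

**Lemma 2 (Sliding identity).** *Let $G:V\to\mathbb R$ be smooth with polynomially bounded derivatives, and let $z$ satisfy (3) with $\nabla G$ in place of $g$. Then for all $h\in\mathcal H_+$,*

$$\mathbb E[h\cdot\nabla^2G(z)\,\partial_jz]=\frac{\kappa}{\gamma_j}\,\langle h,\partial_jz-\partial_jz_0\rangle_+ .$$

*Proof.* By the chain rule and Gaussian integration by parts, the left side is $\mathbb E[h\cdot\partial_j(\nabla G(z))]=\mathbb E[\partial_j^*h\cdot\nabla G(z)]$. Since $\partial_j^*h\in\mathcal H$, we can apply (3) and then (6). ∎

**Theorem 1 (Sharpening ceiling).** *For every $\kappa>0$, every stable policy satisfies*

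$$S_j(z)\le\frac{S_j(z_0)}{1-\rho}\quad\text{for all }j,\qquad\quad \mathrm{Acc}(z)\le\mathrm{Acc}_0+\frac{S(z_0)}{1-\rho}\sqrt{U(z)} .$$

*Proof.* Take $G=\Psi$ and $h=\partial_jz$ in Lemma 2. By Cauchy–Schwarz, (4) and (5),

$$\frac{\kappa}{\gamma_j}\big(S_j(z)^2-S_j(z)S_j(z_0)\big)\le\kappa\|\partial_jz\|^2\le\frac{\kappa\rho}{\gamma_1}S_j(z)^2 .$$

Since $\gamma_j\le\gamma_1$, the first claim follows. The second follows from the first and Lemma 3 in Appendix A.3. ∎

The second inequality is a trade-off: a stable policy cannot become unanimous and remain better than a constant guess. Confident logits may well damp the uniform mode. Beyond the ceiling a sliding mode is unstable all the same.

**Sharpness.** Take $M=2$, $d=D=1$ and $z_0=w_0x$ with $w_0$ large. Each policy $z=wx$ with $w>w_0$ is stationary for exactly one $\kappa$, and it is stable if and only if $(1-\rho)w\le w_0$ (Appendix A.4). Thus the factor $1/(1-\rho)$ is attained. For $\rho\ge1$ this policy sharpens without limit and never changes an answer, so the hypothesis $\rho<1$ cannot be dropped.

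### 4.3 Every stable policy collapses as the anchor weakens

Theorem 1 leaves open that a policy could stay informative by staying uncertain. Lemma 1 rules this out. Apply (3) with $h=z$, and sum (4) over an orthonormal basis of $V$, viewed as constant functions. This gives

$$U(z)\le C_1\kappa\langle z,z-z_0\rangle+C_2(M-1)\kappa/c_0 . \tag{7}$$

The ceiling bounds the non-constant part of $z$, and Appendix A.5 shows that the constant part grows more slowly than any power of $1/\kappa$.

**Theorem 2 (Collapse from every base model).** *For every $\eta\in(0,1)$, $z_0\in\mathcal H$ and $\kappa\in(0,1]$, every stable policy satisfies*

$$U(z)\le C(1+\|z_0\|)^2\kappa^{1-\eta},\qquad 1-\Phi(z)\le C(1+\|z_0\|)^3\kappa^{1-\eta}.$$

There is no hypothesis on the confidence of the base model, the balance of its answers or its prediction-aligned coupling. This model therefore has no feature-protected regime.

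### 4.4 Few problems are safe and many are not

We now return to the dynamics (2). Start from $z_0+\xi$, where the seed $\xi\in\mathcal H$ is independent of the data, has a density and satisfies $\|\xi\|\le\delta\le1$. The seed may be arbitrarily small.

**Theorem 3 (Dataset size).** *Let $\kappa\in(0,1]$ and $\eta,\varepsilon\in(0,1)$. The flow (2) converges to a limit $z_\infty$.*

*(a) With probability at least $1-CN(U(z_0)+\delta)$, every training problem keeps the base model's most likely answer at all times.*

*(b) If $N\ge C\varepsilon^{-2}\kappa^{-2}\ln(2/\kappa)$, then with probability at least $1-\varepsilon$,*

$$1-\Phi(z_\infty)\le C(1+\|z_0\|)^3\kappa^{1-\eta}.$$

*This bound also holds with $\Phi$ computed on the training problems.*

Fix a confident base model, a small seed and a sufficiently weak anchor. Then changing $N$ alone takes training from preserving every answer to giving almost all problems the same answer. We do not claim that the two thresholds match.

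### 4.5 Letting the anchor move

A fixed anchor is not what causes collapse. Suppose training proceeds in stages, and $z_m$ is any stable policy for the anchor $z_{m-1}$ with strength $1/\Delta t_m$. Then (3) reads

$$z_m=z_{m-1}+\Delta t_m\,\mathbb E_{x'}\big[\mathbf K(\cdot,x')\,g(z_m(x'))\big].$$

This is the implicit Euler scheme for the *unregularized* population dynamics.

**Theorem 4 (Collapse without a fixed anchor).** *Let $\Delta t_m=\Delta t_0\,\Gamma^m$ with $\Delta t_0>0$ and $\Gamma>(1-\rho)^{-3}$. For every $z_0\in\mathcal H$ and every choice of stable steps, $\Phi(z_m)\to1$.*

For small $\rho$, each step eventually needs to be only about a fraction $3\rho$ of the elapsed time.

## 5 Limits of Pooled Remedies

We next ask whether a bonus on the pooled outputs can preserve the task. Consider

$$\mathcal L_B(z)=\mathcal L(z)+B\big(\mathbb E\,\mathbf m(z(x))\big).$$

Here $\mathbf m:V\to\mathbb R^r$ is smooth with polynomially bounded derivatives, and $B$ is $C^2$ on an open set containing the attainable values. Stability now refers to $\mathcal L_B$. In its full-batch form the marginal-entropy bonus has $r=M-1$. Penalties on finitely many moments of the logits are also of this form.

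**Theorem 5 ($r$ statistics protect at most the top $r$ components).** *Let $r<d$ and $\gamma_1>\dots>\gamma_{r+1}$. There is a constant $C$, depending only on the kernel, such that for every reward, $\mathbf m$, $B$ and $\kappa>0$, every stable policy satisfies*

$$S_j(z)\le C\|z_0\|\quad\text{for all }j>r,\qquad\quad \mathrm{Acc}(z)\le\mathrm{Acc}_r+C\|z_0\|\sqrt{U(z)} .$$

The proof has two steps (Appendix A.7). The coupling through $B$ has rank at most $r$, so at least one of the top $r+1$ coordinates keeps a ceiling. Rotating the inputs changes no output statistic, so a policy much sharper in a later coordinate could lower its penalty by turning toward that one. The order of the feature variances therefore decides which coordinates can survive.

For the bonus of Ding (2026), the alternative of staying uncertain is again unavailable.

**Corollary 1 (Marginal-entropy bonus).** *Let $M=2$, $K=3$, $d\ge2$ and $\gamma_1>\gamma_2$. Use majority voting with any of the three estimators, and add $\beta\ge0$ times the entropy of $\mathbb E\,p$. As $\kappa\to0$, uniformly over stable policies,*

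$$U(z)\to0,\qquad \mathbb E\big|p-\mathbb E[p\mid x_1]\big|_1\to0,\qquad \mathrm{Acc}(z)\le\mathrm{Acc}_1+o(1).$$

For the key $y^*=\mathrm{sign}(w\cdot x)$ with $|w|=1$, we have $\mathrm{Acc}_1=\frac12+\frac1\pi\arcsin|w_1|$. If $w_1=0$, the policy becomes unanimous and its accuracy tends to chance for every $\beta$. This holds even if the base model's most likely answer is always correct.

## 6 Robustness: Other Data and Other Kernels

Lemma 2 is an exact identity whose terms carry a factor $\kappa$, so a fixed modeling error could in principle dominate as $\kappa\to0$. For two answers it does not, because the error from the data is proportional to $U$, which (7) controls.

**Theorem 6 (Approximate collapse).** *Let $M=2$ and $\varepsilon\in(0,1]$. Replace the Gaussian by a Schwartz density $f$ within total variation distance $\varepsilon$ of it, such that $\Delta f+\nabla\cdot(xf)\le\varepsilon f$. Replace the inner product on $\mathcal H$ by one satisfying $|\langle h,y\rangle'-\langle h,y\rangle|\le\varepsilon\|h\|\|y\|$. Then for every $z_0\in\mathcal H$,*

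$$\limsup_{\kappa\to0}\ \sup_{z\text{ stable}}\big(1-\Phi(z)\big)\le\frac{CD\,\varepsilon}{1-\rho},$$

*where $C$ depends only on the reward.*

The Gaussian satisfies $\Delta f+\nabla\cdot(xf)=0$, so sufficiently small, smooth, compactly supported changes of its log-density qualify. The dot-product kernel $\sum_{n\le D}\frac{c_n}{n!}(\sum_j\gamma_jx_jx_j')^n$ qualifies with $\varepsilon=O(d^{-1/2})$ when $D$ and the $c_n$ are fixed and $\gamma_j=O(1/d)$ (Appendix A.8).

## 7 Discussion

**Why confidence does not protect.** A label-free reward has no answer key to hold a decision boundary in place. On Gaussian data, the force that steepens a boundary determines how strongly a displacement of it is amplified. Displacement uses polynomials of one degree less, so spectral bias makes it the cheaper response. Past the ceiling, further agreement must come from moving the boundaries out of the data.

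**Practical implications.** The theory suggests three points to test in networks.

1. *Probe the sliding modes.* The average slope $\langle F'\rangle$ tests only the uniform mode. Condition (4) with $h=\partial_jz$ tests the modes responsible for the ceiling.
2. *Do not read balance as success.* Corollary 1 predicts that a balanced run follows the leading principal component. This is consistent with the confident, task-unrelated rules observed by Ding (2026).
3. *Let the remedy see the problem.* Theorem 5 excludes small families of pooled output statistics. It does not exclude labels or a per-problem KL penalty to the base policy.

**Limitations.** The kernel is fixed and of finite degree, and the base model lies in its function space. The features are Gaussian or nearly so, and well-separated clusters may support informative stable policies. We study expected updates and report no experiments. Ordinary majority voting with both $K>3$ and $M>2$ is not covered. Outside Theorems 1 and 6, constants may grow with the dimension. We do not prove that the continuous flow at $\kappa=0$ collapses from almost every start: Theorem 4 requires a relative step of order $\rho$.

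**Conclusion.** In this model, spectral bias limits stable sharpening to a constant factor, and any further self-agreement is obtained by collapse. A bonus on $r$ pooled statistics can exempt at most the $r$ leading features from that limit, whether or not they bear on the task.

## A Derivations

### A.1 Rewards with a potential

Let $A_a(p)$ be the expected advantage of a sample whose answer is $a$. Then $g_a=p_a\sum_bp_b(A_a-A_b)$. It suffices to find $\psi$ for which the left side of (1) equals $A_a-A_b$, and to check the sign.

**Three samples.** With uniform tie-breaking, enumerating the other two samples gives $A_a=\frac13(1-|p|^2+4p_a-p_a^2)$ for REINFORCE. Hence $\psi=\sum_a(\frac23p_a^2-\frac19p_a^3)$ and $s_{ab}=\frac13(4-p_a-p_b)\ge1$. The mean baseline gives $A_a=\frac23(p_a-|p|^2)$, so $\psi=|p|^2/3$. GRPO divides this by the common standard deviation $\sqrt2/3$.

**Two answers.** Here $A_1-A_2$ is an odd polynomial in $p_1-p_2$, so a symmetric potential exists. For REINFORCE, $A_a=\phi(p_a)$ for a Bernstein polynomial $\phi$ with nondecreasing, nonconstant coefficients. Thus $\phi'>0$ on $(0,1)$, which gives (1). For the other two estimators the advantages in a group sum to zero, so

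$$g_1=\sum_{K/2<n<K}\omega_n\,(p_1^np_2^{K-n}-p_2^np_1^{K-n})$$

with constants $\omega_n>0$. After division by $p_1p_2(p_1-p_2)$, all terms are nonnegative and the term $n=K-1$ is positive.

**Voting among the other samples.** Let $n$ be the count vector of $K-1$ samples, so that $A_a=\Pr[a\in\arg\max n]$. Let $\psi$ be the expected largest count among $K$ samples divided by $K$, written as a homogeneous polynomial. Then $\partial\psi/\partial p_a=\mathbb E\max(n+e_a)=\mathbb E\max n+A_a$.

Pair each $n$ in which $a$ is a maximizer and $b$ is not with the vector that swaps their counts. For $p_a\ge p_b$ every pair contributes nonnegatively to $A_a-A_b$, and the unanimous pair contributes $p_a^{K-1}-p_b^{K-1}$. Hence $s_{ab}\ge\max(p_a,p_b)^{K-2}$.

### A.2 The single-problem inequality (Lemma 1)

By (1), $g_a=\sum_bp_ap_b(p_a-p_b)s_{ab}$. In particular $|g_a|\le Cp_a$, and all derivatives of $\Psi$ are bounded. Moreover,

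$$q(p):=z\cdot g=\sum_{a<b}p_ap_b(p_a-p_b)\ln(p_a/p_b)\,s_{ab}$$

extends continuously to the closed simplex. It is nonnegative and vanishes exactly when $p$ is uniform on a subset $I$ of the answers. If some $p_a\ge\frac34$, the terms containing $a$ give $q\ge c(1-p_a)\ge cu/2$ for a constant $c>0$.

Since $\partial p_b/\partial z_a=p_b(\delta_{ab}-p_a)$, the function $\ell=\operatorname{tr}\nabla^2\Psi$ is a polynomial in $p$. At the uniform distribution on $I$ it equals $|I|^{-3}\sum_{a\ne b\in I}s_{ab}$. This is positive for $|I|\ge2$ and zero at the vertices. As $1-\max_ap_a\le u$, any polynomial vanishing at the vertices is bounded in absolute value by $Cu$. Thus $|\ell|\le Cu$.

Choose $\ell_0>0$ so that the open set $O=\{\ell>\ell_0\}$ contains all uniform distributions with $|I|\ge2$. By compactness and the bound near the vertices, $q\ge c'u$ outside $O$ for some $c'>0$. For small $t>0$ we therefore have $q+t\ell\ge c'u/2$ outside $O$, and $q+t\ell\ge t\ell_0u$ inside $O$. This proves the first inequality.

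If $p_a\ge p_b>0$, moving the mass of $b$ to $a$ strictly increases $\psi$, by (1). So the maximizers are exactly the vertices. The polynomial $\psi_{\max}-\psi$ vanishes there, which gives the second inequality. ∎

### A.3 From sensitivity to accuracy

**Lemma 3.** *For every $z\in\mathcal H$ and $0\le r<d$,*

$$\mathrm{Acc}(z)-\mathrm{Acc}_r\le\tfrac12\,\mathbb E\big|p-\mathbb E[p\mid x_1,\dots,x_r]\big|_1\le\Big(U(z)\sum_{j>r}S_j(z)^2\Big)^{1/2}.$$

*Also, $1-\Phi(z)\le C(1+S(z))\,U(z)^{1-\eta}$ for every $\eta\in(0,1)$.*

*Proof.* The policy $\bar p=\mathbb E[p\mid x_1,\dots,x_r]$ has accuracy at most $\mathrm{Acc}_r$, and $p_a-\bar p_a\le\frac12|p-\bar p|_1$. This gives the first inequality.

Let $\nabla$ act on the coordinates after $r$. From $\nabla p_a=\sum_bp_ap_b(\nabla z_a-\nabla z_b)$ we get $\sum_a|\nabla p_a|\le\sqrt2\,u\,|\nabla z|_F$. The Gaussian inequality $\mathbb E|\phi-\mathbb E\phi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\phi|$ (Pisier, 1986), applied conditionally to each $p_a$, yields

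$$\tfrac12\mathbb E|p-\bar p|_1\le\tfrac{\sqrt\pi}{2}\,\mathbb E\big[u\,|\nabla z|_F\big]. \tag{8}$$

Cauchy–Schwarz, $u^2\le u$ and (5) give the second inequality.

For $r=0$,

$$1-\Phi\le1-|\bar p|^2=U+\mathbb E|p-\bar p|^2\le U+\mathbb E|p-\bar p|_1 .$$

Apply Hölder's inequality to (8) with exponents $1/(1-\eta)$ and $1/\eta$. Since $u\le1$ and all norms on $\mathcal H_+$ are equivalent, the last term is at most $CS(z)U^{1-\eta}$. ∎

### A.4 The ceiling is attained

For $M=2$ and $d=D=1$, write $z=b+wx$, so that $\rho=\gamma_1/c_0$. Let $v(w)=\mathbb E\Psi(wx)$ and let $\varphi$ be the standard normal density. For $w>0$,

$$v'(w)=w\,\mathbb EF'(wx)=w^{-2}\!\int yF(y)\varphi(y/w)\,dy>0,$$

$$v''(w)=w^{-3}\!\int yF(y)\Big(\frac{y^2}{w^2}-2\Big)\varphi(y/w)\,dy .$$

Since $F$ decays exponentially, $v''<0$ on $[w_0,\infty)$ for large $w_0$.

Since $F$ is odd, at $b=0$ the derivative in $b$ vanishes and the Hessian is diagonal. A point $(0,w)$ with $w>w_0$ is stationary exactly when $\kappa=\gamma_1v'(w)/(w-w_0)$, and this value tends to zero as $w\to\infty$. The point is stable exactly when $v'(w)/w\le\kappa/c_0$, that is, when $w-w_0\le\rho w$.

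### A.5 Collapse (Theorems 2 and 4)

**Lemma 4.** *If $z$ satisfies (3) with $\kappa\le1$, then for every $\eta\in(0,1)$,*

$$\|z\|^2\le\|z_0\|^2+CA^2\kappa^{-\eta},\qquad A=1+S(z)+S(z_0).$$

*Proof.* Write $z=b+z^\circ$ with $b=\mathbb Ez$, and likewise for $z_0$. On mean-zero elements of $\mathcal H$, $S$ is a norm, equivalent to $\|\cdot\|$ and to each $L^n$ norm. Thus (3) gives

$$\mathbb E[z^\circ\cdot g]=\kappa\langle z^\circ,z^\circ-z_0^\circ\rangle\le C\kappa A^2 .$$

Put $t_a=\max_cb_c-b_a$. Since $\sum_ag_a=0$, we have $b\cdot\mathbb Eg\le\sum_at_a|\mathbb Eg_a|$. We bound $|\mathbb Eg_a|$ in two ways. Constant test functions in (3) give $|\mathbb Eg_a|\le C\kappa\|z-z_0\|$. Also $p_a\le\exp(-t_a+2|z^\circ|)$, so for $t_a>0$ and any fixed integer $n\ge1$,

$$|\mathbb Eg_a|\le C\,\mathbb Ep_a\le C\big(e^{-t_a/2}+\Pr[|z^\circ|>t_a/4]\big)\le C(A/t_a)^n .$$

Choose $n$ with $2/(n+1)\le\eta$ and set $R=A\kappa^{-1/(n+1)}$. Then $A\le R$ and $A^nR^{1-n}\le\kappa R^2$. Using the first bound when $t_a\le R$ and the second otherwise,

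$$\langle z,z-z_0\rangle=\kappa^{-1}\mathbb E[z\cdot g]\le CR^2+CR\|z-z_0\|\le C'R^2+\tfrac12\|z-z_0\|^2 .$$

The left side equals $\frac12(\|z\|^2-\|z_0\|^2+\|z-z_0\|^2)$, and the lemma follows. ∎

**Proof of Theorem 2.** Theorem 1 gives $A\le C(1+\|z_0\|)$. Lemma 4 and (7) then give the bound on $U$. Lemma 3 gives $1-\Phi\le C(1+\|z_0\|)^3\kappa^{(1-\eta)^2}$. Since $\eta$ is arbitrary, this is the claim. ∎

**Proof of Theorem 4.** After discarding finitely many steps, assume $\Delta t_m\ge1$. Constants may now depend on the starting point and the step sequence. Put $L=1/(1-\rho)>1$.

Theorem 1 gives $S(z_m)\le CL^m$. Summing Lemma 4 over the stages gives $\|z_m\|^2\le CL^{2m}\Gamma^{\eta m}$. By (7), $U(z_m)\le CL^{2m}\Gamma^{-(1-\eta)m}$. By Lemma 3,

$$1-\Phi(z_m)\le CL^{3m}\Gamma^{-(1-\eta)^2m}.$$

Since $\Gamma>L^3$, this tends to zero for small $\eta$. ∎

### A.6 Finitely many problems (Theorem 3)

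Let $J(z)=\mathbb E\Psi(z(x))$ and let $J_N$ be its empirical version. The function $J_N-\frac\kappa2\|z-z_0\|^2$ is real analytic and nondecreasing along (2). Since $\Psi$ is bounded, the trajectory stays in the ball $\mathcal B=\{\|z-z_0\|\le C\kappa^{-1/2}\}$. A bounded trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

**Part (a).** By Lemma 1 and compactness, there is $\omega>0$ such that $\psi\le\psi_{\max}-\omega$ whenever the two largest probabilities are equal. Let

$$E_i=\sup_{\|\xi\|\le\delta}\big[\psi_{\max}-\Psi((z_0+\xi)(x_i))\big].$$

Since $|\xi(x)|\le\delta\sqrt{\mathbf K(x,x)}$ and $g$ is bounded, Lemma 1 gives $\mathbb EE_i\le C(U(z_0)+\delta)$. By Markov's inequality, $\sum_iE_i+N\delta^2/2<\omega$ with the stated probability.

On that event no training problem has a tie for first place along the segment from $z_0$ to $z_0+\xi$. Monotonicity of the objective keeps $\sum_i[\psi_{\max}-\Psi(z(x_i))]$ below $\omega$ along the flow, so no tie occurs later. By continuity, no most likely answer changes.

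**Part (b).** For a $C^1$ diffeomorphism, the points converging to fixed points with a Jacobian eigenvalue of modulus above one form a null set (Lee et al., 2019). The vector field in (2) is globally Lipschitz, so this applies to its time-one map. Since $\xi$ has a density, almost surely

$$\nabla J_N(z_\infty)=\kappa(z_\infty-z_0),\qquad\nabla^2J_N(z_\infty)\preceq\kappa I .$$

The entries of $\nabla J_N$ and $\nabla^2J_N$, and the training averages of the $p_a$, are empirical means of finitely many families $f_z(x)$. For a fixed polynomial $P$, each family satisfies $|f_z(x)|\le P(x)$ and $|f_z(x)-f_y(x)|\le P(x)\|z-y\|$.

Such a family, indexed by a finite-dimensional ball of radius $R\ge2$, has expected uniform deviation at most $C\sqrt{\ln R/N}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). By Markov's inequality and the hypothesis on $N$, with probability at least $1-\varepsilon$ the gradient, the Hessian and the averages all lie within $(1-\rho)\kappa$ of their population values throughout $\mathcal B$.

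On this event $z_\infty$ satisfies (3) for an anchor $z_0'$ with $\|z_0'-z_0\|\le1$. It satisfies (4) with the right side multiplied by $2-\rho$. The proof of Theorem 2 used (4) in two places. In Theorem 1, the extra factor replaces $1-\rho$ by $1-(2-\rho)\rho=(1-\rho)^2>0$. In (7), it at most doubles the last term. So the bound on $1-\Phi$ holds with a new constant. The training value of $\Phi$ differs from the population value by at most $\kappa$. ∎

### A.7 Pooled bonuses (Theorem 5 and Corollary 1)

Fix a stable $z$. Let $G=\Psi+\mathbf b\cdot\mathbf m$, where $\mathbf b=\nabla B(\mathbb E\,\mathbf m(z))$ is held constant. The first-order condition is (3) with $\nabla G$ in place of $g$. The second-order condition gives

$$\mathbb E[h\cdot\nabla^2G(z)h]\le\kappa\|h\|^2\quad\text{whenever}\quad\mathbb E[D\mathbf m(z)\,h]=0. \tag{9}$$

The constraint has codimension at most $r$.

**Step 1: one of the top $r+1$ coordinates has a ceiling.** Define a self-adjoint operator $Q$ on $\mathcal H_+$ by $\kappa\langle h,Qy\rangle_+=\mathbb E[h\cdot\nabla^2G(z)y]$. By (5), (9) and the min–max principle, at most $r$ eigenvalues of $Q$ exceed $\rho/\gamma_1$. Lemma 2 says

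$$(I-\gamma_jQ)\,\partial_jz=\partial_jz_0 . \tag{10}$$

Let

$$\nu=\min\Big\{1-\rho,\ \min_{j\le r}\frac{\gamma_j-\gamma_{j+1}}{\gamma_j+\gamma_{j+1}}\Big\}>0 .$$

The $r+1$ intervals $\{\mu:|1-\gamma_j\mu|<\nu\}$, for $j\le r+1$, are disjoint and lie above $\rho/\gamma_1$. One of them, with index $i$, therefore contains no eigenvalue of $Q$. By (10), $S_j(z)\le S_j(z_0)/\nu$ for every $j$ with $\gamma_j=\gamma_i$.

**Step 2: the ceiling passes to smaller variances.** Every remaining $j>r$ has $\gamma_j<\gamma_i$. Rotations in the $(i,j)$ plane preserve $\mathcal H$ and the law of $z(x)$, so they change only the anchor term of $\mathcal L_B$. Their generator is

$$\Omega=x_i\partial_j-x_j\partial_i=\partial_i^*\partial_j-\partial_j^*\partial_i .$$

At a stable point the second derivative of $\mathcal L_B$ along any smooth curve is nonpositive. For the curve $e^{t\Omega}z$ this means

$$0\le\|\Omega z\|^2+\langle\Omega^2z,z-z_0\rangle . \tag{11}$$

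Split $z=w+y+e$ into its Hermite terms with $\alpha_i=\alpha_j=0$, with $\alpha_i=0<\alpha_j$, and with $\alpha_i>0$. The operator $\Omega$ annihilates $w$, and its range is orthogonal to $w$. So $w$ drops out of (11).

If $\alpha_i=0<\alpha_j$, then $\Omega H_\alpha=\sqrt{\alpha_j}\,H_{\alpha-e_j+e_i}$ and $k_{\alpha-e_j+e_i}=k_\alpha\gamma_i/\gamma_j$. Also $\Omega^2H_\alpha$ equals $-\alpha_jH_\alpha$ plus a multiple of a Hermite polynomial whose $i$-th index is $2$. Hence

$$\|\Omega y\|^2+\langle\Omega^2y,y\rangle=-\Big(1-\frac{\gamma_j}{\gamma_i}\Big)\sum_\alpha\alpha_j\frac{|y_\alpha|^2}{k_\alpha}\le-\Big(1-\frac{\gamma_j}{\gamma_i}\Big)\|y\|^2 .$$

The other terms of (11) are at most $C(\|y\|+\|e\|)(\|e\|+\|z_0\|)$, where $C$ depends only on the operator norm of $\Omega$. It follows that $\|y\|\le C(\|e\|+\|z_0\|)$.

By Step 1, $\|e\|^2\le S_i(z)^2/\gamma_i\le C\|z_0\|^2$. Therefore $S_j(z)=S_j(y+e)\le C\|z_0\|$, with constants depending only on the kernel. Lemma 3 gives the accuracy bound. ∎

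**Proof of Corollary 1.** By Theorem 5 with $r=1$ and Lemma 3, it suffices to show $U(z_n)\to0$ for any stable $z_n$ with $\kappa_n\to0$.

Suppose a subsequence is bounded. It has a limit point $z$ satisfying the first- and second-order conditions with $\kappa=0$. Writing $p$ for the probability of the first answer, we have

$$G'=p(1-p)\big[c(2p-1)+\mathbf b\big],\qquad c>0 .$$

Since $\mathbb EG'(z)=0$, the bracket vanishes at some logit $z_*$. There $G'$ has its only zero, changes from negative to positive, and has $G''(z_*)>0$. The condition $\mathbb E[G'(z)(z-z_*)]=0$ now forces $z\equiv z_*$. But then $h=x_1$ satisfies the constraint in (9) and has $\mathbb E[G''(z)h^2]>0$, a contradiction.

Thus $\|z_n\|\to\infty$. Every subsequence has a further subsequence along which $z_n/\|z_n\|$ tends to a nonzero polynomial. Along it $|z_n(x)|\to\infty$ almost everywhere, and $U(z_n)\to0$ by dominated convergence. ∎

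### A.8 Perturbed data and kernels (Theorem 6)

Expectations are now under $f$, and (3) and (4) use the primed inner product. Let $\mathsf L=x\cdot\nabla-\Delta$, so that $\mathsf LH_\alpha=|\alpha|H_\alpha$. The chain rule, integration by parts and Lemma 1 give

$$\mathbb E[g\cdot\mathsf Lz]-\sum_j\mathbb E[\partial_jz\cdot\nabla^2\Psi\,\partial_jz]=\int\big(\psi_{\max}-\Psi(z)\big)\big(\Delta f+\nabla\cdot(xf)\big)\,dx\le C_3\,\varepsilon\,U(z).$$

At a stable policy, this and the argument for (7) yield

$$\langle\mathsf Lz,z-z_0\rangle'\le\sum_j\|\partial_jz\|'^{\,2}+C_3\varepsilon\,\frac{U}{\kappa},\qquad \frac U\kappa\le C_1\langle z,z-z_0\rangle'+\frac{2C_2}{c_0}. \tag{12}$$

Take stable $z_n$ with $\kappa_n\to0$. The function $U$ is continuous and positive, so the second inequality forces $\|z_n\|\to\infty$. Pass to any subsequence with $z_n/\|z_n\|\to y$, where $\|y\|=1$. Write $y=b+y^\circ$, with $b$ the constant Hermite term, and set $T=\langle\mathsf Ly,y\rangle$.

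We have $\|y^\circ\|^2\le T\le D$ and $\|\mathsf Ly\|\le D$. By (5) and (6), $\sum_j\|\partial_jy\|^2\le\rho T$. Dividing (12) by $\|z_n\|^2$ and taking the limit gives

$$T-\varepsilon D\le(1+\varepsilon)\rho T+2C_1C_3\varepsilon,\qquad\text{so}\qquad T\le\frac{CD\varepsilon}{1-\rho}.$$

Now $|b|^2\ge c_0(1-T)$. Since all $k_\alpha\le c_0$, the Gaussian second moment of $y^\circ$ is at most $c_0T$. By Chebyshev's inequality, the set $\{|y^\circ|\ge|b|\}$ has Gaussian measure at most $2T$ (trivially so if $T\ge\frac12$). Its measure under $f$ is at most $2T+\varepsilon$. Outside this set, $z_n(x)$ diverges with the sign of $b$. Hence $\limsup(1-\Phi(z_n))\le2T+\varepsilon$, which proves the theorem. ∎

**Dot-product kernels.** The kernel of Section 6 equals $\sum_{|\alpha|\le D}k_\alpha x^\alpha x'^\alpha/\alpha!$. Since $e^{-\Delta/2}x^\alpha=\sqrt{\alpha!}\,H_\alpha$, its norm is $\|z\|'=\|e^{-\Delta/2}z\|$. We have

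$$(\Delta z)_\beta=\sum_j\sqrt{(\beta_j+1)(\beta_j+2)}\;z_{\beta+2e_j},\qquad k_{\beta+2e_j}\le(\rho\gamma_j/\gamma_1)^2k_\beta .$$

Cauchy–Schwarz gives $\|\Delta z\|\le\sigma\|z\|$ with $\sigma=D(\rho/\gamma_1)(\sum_j\gamma_j^2)^{1/2}$. The two inner products therefore differ by at most $(e^\sigma-1)\|h\|\|y\|$. For fixed $D$ and $c_n$ and $\gamma_j=O(1/d)$, we have $e^\sigma-1=O(d^{-1/2})$.
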